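# A Constraint-Reduced Algorithm for Solvable Semidefinite Optimization Problems with Superlinear Convergence on a Final Working Set of at Most $m$ Pivots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constraint reduction lowers the cost of an interior point method by leaving terms out of the Schur complement matrix. Park gave a polynomial constraint-reduced algorithm for semidefinite programming with a guaranteed Q-order of up to $3/2$ under the Slater and strict complementarity conditions, but did not bound the number of constraints retained. We split the Schur complement of an $n\times n$ problem with $m$ independent equality constraints into $n$ terms, one for each Cholesky pivot of the dual slack. We assume that a primal-dual solution with zero gap exists, and work in exact arithmetic. After finitely many iterations, our algorithm forms only a fixed set of at most $m$ terms, takes no corrector step, and reduces the gap and the residuals with any prescribed Q-order. When all blocks are scalar, fewer than $m$ terms cannot give a nonsingular matrix. The predictor is a Taylor polynomial whose degree depends on the problem in general, and can be fixed in advance under strict complementarity. Polynomial global convergence holds from a centered feasible start or a sufficiently large standard start.

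**Keywords:** Semidefinite programming, Interior point methods, Constraint reduction, Cholesky pivots, Local convergence.

**AMS Classification:** 90C22, 65K05, 90C51

## 1 Introduction

An iteration of an interior point method (IPM) for semidefinite programming (SDP) usually spends most of its time assembling a Schur complement matrix. Constraint reduction assembles only part of it. Fast local convergence, however, calls for increasingly accurate directions, and this can force the omitted constraints back in. This paper asks how much of the matrix is needed for superlinear convergence.

For unreduced methods, superlinear convergence under strict complementarity goes back to Kojima et al. [1], Potra and Sheng [2], and Luo et al. [3]. Quadratic convergence with the Alizadeh–Haeberly–Overton direction is treated in [4, 5]. For linear complementarity problems, Stoer et al. [6] obtained high orders without strict complementarity by reparametrizing the path. Basu and Mohammad-Nezhad [7] showed that the SDP central path is analytic in a root of its parameter. Recently, Mohammad-Nezhad, Sampourmahani, and Terlaky [8] used such a reparametrization to obtain arbitrarily high Q-order without strict complementarity. Their method is feasible and uses complete Newton systems. Their theorem assumes the Slater condition, an admissible reparametrization exponent, and a uniform predictor regularity condition.

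In linear programming, Tits et al. [9] combined a working set of prescribed size with quadratic convergence under nondegeneracy assumptions. For block diagonal SDP, Park and O'Leary [10] developed a polynomial constraint-reduced method based on the Helmberg–Kojima–Monteiro (HKM) direction. Park [11] added repeated corrector steps and proved Q-order at least $1+\min(\sigma,1/2)$, where $\sigma$ is a centering parameter, under the Slater and strict complementarity conditions. That theorem allows every block to be retained. We show that, on some problems, the direction it uses must retain every block to converge superlinearly.

We improve Park's theorem with a different algorithm, which selects individual Cholesky pivots of the dual slack and reweights them. We assume only linearly independent constraint matrices and a primal-dual solution with zero gap. The results, in exact arithmetic, are as follows.

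- After finitely many iterations, the algorithm forms a fixed set of at most $m$ of the $n$ terms of the Schur complement. It then converges with any prescribed integer Q-order $\nu\ge2$, without corrector steps (Theorem 4.2).
- From a sufficiently large standard start, it keeps the $O(n\ln(1/\epsilon))$ step bound of [11]. It forms only $O(n\ln(1/\epsilon))$ terms in the whole run, whereas the bound of [11] allows $n$ terms at every step (Theorem 4.1).

The bound $m$ is the main contribution. We know of no earlier bound of this kind for a superlinearly convergent IPM for SDP. It gives a reduction whenever $n>m$, even for a single dense block. The result is asymptotic: we do not bound the time at which the working set settles. The degree of the predictor can be fixed at $4\nu$ under strict complementarity, but otherwise depends on the problem and may be large. We claim no record for global complexity, for which see, for example, [12, 13].

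Several ingredients are borrowed. Pivots were treated as constraints by Fletcher [14] and by Benson and Vanderbei [15], and Cholesky-weighted centers were studied by Chua [16]. Extrapolation in a root of the path parameter follows [6, 7, 8]. The selection rule uses Carathéodory's construction, and its tolerance is in the spirit of Shirayanagi and Sweedler [17]. The global phase uses low-rank updates of an approximate slack, as in Jiang et al. [12]. The new step is a system of equations in at most $m$ pivots whose solution curve stays close to the central path of the full problem all the way to its limit.

Sect. 2 states the problem and the units of cost. Sect. 3 constructs the reduced direction, the selection rule, and a short-step safeguard. Sect. 4 assembles the algorithm and proves its global and local convergence. Sect. 5 examines the size of the working set, and Sect. 6 concludes. The more routine proofs are in the Appendix.

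## 2 Block-constrained Semidefinite Programming

With the notation of Table 1, the problems are

$$\text{Primal SDP:}\qquad \min_X\ C\bullet X\quad\text{s.t. } \mathcal A(X)=b,\quad X\succeq0, \tag{1}$$

$$\text{Dual SDP:}\qquad \max_{y,Z}\ b^Ty\quad\text{s.t. } \mathcal A^*y+Z=C,\quad Z\succeq0. \tag{2}$$

The symmetric $n\times n$ matrices $C,A_1,\dots,A_m$ share a block diagonal structure, with block sizes $n_1,\dots,n_p$. The case $p=1$ is allowed.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $U\bullet W$ | $\operatorname{tr}(UW^T)$ |
| $\mathcal A(U)$, $\mathcal A^*y$ | $(A_i\bullet U)_{i=1}^m$ and $\sum_i y_iA_i$ |
| $\Vert U\Vert$, $\Vert U\Vert_F$ | Spectral and Frobenius norms |
| $\Vert h\Vert_H$ | $(h^THh)^{1/2}$ |
| $\mu$ | $X\bullet Z/n$ |
| $r_p$, $R_d$ | $b-\mathcal A(X)$ and $C-Z-\mathcal A^*y$ |
| $\mathcal N(\alpha,\tau)$ | Pairs $X,Z\succ0$ with $\Vert Z^{1/2}XZ^{1/2}-\tau I\Vert_F\le\alpha\tau$ |
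| $\bar n$ | $\max_j n_j$ |
| $\ell(\tau)$ | $2+\log_2(1/\tau)$ |

The following assumption holds throughout.

**Assumption 2.1 (Solvability).** *The matrices $A_1,\dots,A_m$ are linearly independent, and (1)–(2) have a feasible point $(X^*,y^*,Z^*)$ with $X^*\bullet Z^*=0$.*

The Slater condition implies the second part. We do not assume strict complementarity, nondegeneracy, or a bounded solution set.

Fix $\alpha=1/250$. The starting point is any block diagonal $(X^0,y^0,Z^0)$ with $(X^0,Z^0)\in\mathcal N(\alpha,\tau_0)$. After rescaling the data, we take $\tau_0=1$. The start is *feasible* if $r_p^0=0$ and $R_d^0=0$. It is *standard* if it equals $(\rho I,0,\rho I)$ with $\rho\ge\max(\|C\|,\|X^*\|,\|Z^*\|)$, and then we rescale so that $\rho=1$.

We count exact real operations, including roots and logarithms, and charge cubic cost for a matrix factorization or eigendecomposition. Two units of cost are convenient.

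- A *pass* consists of a bounded number of applications of $\mathcal A$ and $\mathcal A^*$ and of blockwise products and factorizations. It costs $O(\sum_j(mn_j^2+n_j^3))$. Each iteration in [10, 11] makes a pass, however many blocks it omits.
- A *term* is the $m\times m$ matrix of a quadratic form $h\mapsto v^T(\mathcal A^*h)W(\mathcal A^*h)v$, where the vector $v$ and the symmetric matrix $W$ are supported on one block $j$. Forming it costs $O(mn_j^2+m^2n_j)$.

Block $j$ contributes $n_j$ terms to a Schur complement, which gives the usual cost $O(mn_j^3+m^2n_j^2)$.

## 3 Constraint-reduced SDP Method

### 3.1 Infeasible Central Path

For $0<\tau\le1$, define

$$b(\tau)=b-\tau r_p^0,\qquad Z(y,\tau)=C-\tau R_d^0-\mathcal A^*y. \tag{3}$$

Where $Z=Z(y,\tau)\succ0$, the function $-b(\tau)^Ty/\tau-\ln\det Z$ has gradient $G$ and Hessian $H=H(Z)$ in $y$, given by

$$G(y,\tau)=\mathcal A(Z^{-1})-b(\tau)/\tau,\qquad h^THh=\|Z^{-1/2}(\mathcal A^*h)Z^{-1/2}\|_F^2. \tag{4}$$

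The matrix $\tau H$ is the HKM Schur complement at $X=\tau Z^{-1}$. We measure centrality by $\lambda(y,\tau)=\|G\|_{H^{-1}}$. For symmetric $U$, the Cauchy–Schwarz inequality gives

$$\|\mathcal A(U)\|_{H(Z)^{-1}}\le\|Z^{1/2}UZ^{1/2}\|_F. \tag{5}$$

In particular, $\lambda(y^0,1)\le\alpha$. If $0\prec Z\preceq cZ'$, then $\|Z'^{-1/2}Z^{1/2}\|^2\le c$, so

$$\|Z'^{-1/2}UZ'^{-1/2}\|_F\le c\,\|Z^{-1/2}UZ^{-1/2}\|_F,\qquad H(Z')\preceq c^2H(Z). \tag{6}$$

The point $\tau(X^0,y^0,Z^0)+(1-\tau)(X^*,y^*,Z^*)$ is strictly feasible for the perturbed data (3). Hence $G(\cdot,\tau)$ has a unique zero $y_c(\tau)$, which is smooth in $\tau$. Write $Z_c=Z(y_c,\tau)$, $X_c=\tau Z_c^{-1}$, and $H_c=H(Z_c)$. Define

$$\kappa=\sqrt n+\sup_{0<\tau\le1}\Big(\tau\|Z_c^{-1/2}R_d^0Z_c^{-1/2}\|_F+\|r_p^0\|_{H_c^{-1}}\Big),\qquad
\Lambda(\epsilon)=\int_\epsilon^1\Big\|Z_c^{-1/2}\frac{dZ_c}{d\tau}Z_c^{-1/2}\Big\|_F\,d\tau. \tag{7}$$

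**Lemma 3.1 (Central Path).** *The path $(X_c,y_c,Z_c)$ is bounded on $(0,1]$, and $\kappa<\infty$. A feasible start has $\kappa=\sqrt n$, and a standard start has $\kappa\le9n$. For these two starts, $\Lambda(\epsilon)=O(\sqrt n\ln(1/\epsilon))$ when $\epsilon\le1/2$.*

*Proof.* See Appendix. □

### 3.2 Constraint-reduced Direction

Let $Z=R^TR$ be the Cholesky factorization, with $R$ upper triangular, and let $V=R^{-1}=[v_1,\dots,v_n]$. The $i$th *pivot* is $\pi_i(Z)=R_{ii}^2$. It is a ratio of consecutive leading principal minors, so

$$\pi_i(R^TWR)=\pi_i(Z)\,\pi_i(W)\qquad\text{for }W\succ0. \tag{8}$$

Let $g_i$ and $H_i$ be the gradient and Hessian of $-\ln\pi_i(Z(y,\tau))$ in $y$. For $D=V^T(\mathcal A^*h)V$, we have $Z(y+h,\tau)=R^T(I-D)R$ and

$$\pi_i(I-D)=1-D_{ii}-\sum_{l<i}D_{il}^2+O(\|D\|^3).$$

Therefore

$$g_i^Th=D_{ii},\qquad h^TH_ih=D_{ii}^2+2\sum_{l<i}D_{il}^2. \tag{9}$$

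Only indices $l$ in the block of $i$ contribute. Each $H_i$ is thus a positive semidefinite term, and $H=\sum_{i=1}^nH_i$. For a *working set* $S\subseteq\{1,\dots,n\}$, put $H_S=\sum_{i\in S}H_i$. This reduced matrix suffices to recover a primal iterate for the full problem.

**Lemma 3.2 (Primal Recovery).** *Suppose that $Z=Z(y,\tau)\succ0$, $H_S\succ0$, and $\|G\|_{H_S^{-1}}\le\alpha$. Let $h=-H_S^{-1}G$ and $D=V^T(\mathcal A^*h)V$. Obtain $D_S$ from $D$ by setting to zero the entries $(i,l)$ with $\max(i,l)\notin S$. Then*

$$X=\tau V(I+D_S)V^T \tag{10}$$

*satisfies $\mathcal A(X)=b(\tau)$ and $(X,Z)\in\mathcal N(\alpha,\tau)$. Moreover, $\lambda(y,\tau)\le\alpha$.*

*Proof.* Polarizing (9) gives $\mathcal A(VD_SV^T)=H_Sh=-G$. Since $VV^T=Z^{-1}$, (4) yields $\mathcal A(X)=b(\tau)$. The matrix $Z^{1/2}V$ is orthogonal, so

$$\|Z^{1/2}XZ^{1/2}-\tau I\|_F=\tau\|D_S\|_F=\tau\|h\|_{H_S}\le\alpha\tau.$$

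This also gives $X\succ0$. The last claim follows from $H_S\preceq H$. □

We now define the reduced equations. Attach to each $i\in S$ a weight $w_i$, an exponent $\gamma_i$, and a constant $c_i>0$. Set $\omega_i(y,\tau)=c_i\tau^{\gamma_i}/\pi_i(Z(y,\tau))$ and

$$\widehat G(y,\tau)=\sum_{i\in S}(w_i-1+\omega_i)\,g_i-b(\tau)/\tau. \tag{11}$$

Since $\nabla_y\omega_i=\omega_ig_i$, the Jacobian of $\widehat G$ in $y$ is

$$\widehat M=\sum_{i\in S}\big[(w_i-1+\omega_i)H_i+\omega_ig_ig_i^T\big]. \tag{12}$$

The weights let the selected gradients stand in for the omitted ones. The factors $\omega_i$ will stay near $1$. They tie each selected pivot to its rate of decay, and supply the curvature $g_ig_i^T$ even when $w_i=0$.

Fix the desired integer order $\nu\ge2$. Given a positive integer $q$ and a point $(y,\tau)$ where $Z\succ0$ and $\widehat M$ is nonsingular, put $s=\tau^{1/q}$. The equations

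$$\widehat G(Y(\sigma),\sigma^q)=\widehat G(y,\tau),\qquad Y(s)=y \tag{13}$$

define an analytic curve $Y$ near $\sigma=s$. The *long step* takes the Taylor polynomial of $Y$ at $s$, of degree $d=2\nu q$, and evaluates it at $\sigma=s^\nu$. We call the result $y^+$ and set $\tau^+=\tau^\nu$.

**Lemma 3.3 (Cost of a Long Step).** *Given factorizations of $Z$ and $\widehat M$, the point $y^+$ can be computed from the blocks that meet $S$, at $O(d^2)$ times the cost of the terms $H_i$, $i\in S$.*

*Proof.* See Appendix. □

### 3.3 Selection of the Working Set

Let $H=LL^T$ be the Cholesky factorization of the full matrix $H$, with $L$ lower triangular. The selection uses the vectors

$$a_{il}=L^{-1}\mathcal A(v_iv_l^T)\in\mathbb R^m\qquad(l\le i,\text{ both in the same block}). \tag{14}$$

---

**Algorithm 1 Select**

Input: vectors $a_{il}$ that span $\mathbb R^m$. All ties are broken by a fixed order.

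1. By Gaussian elimination, find $B$ such that $\{a_{ii}:i\in B\}$ is a basis of the span of all the $a_{ii}$. Extend it to a basis of $\mathbb R^m$ with $m-|B|$ vectors $a_{il}$, $l<i$. Let $T$ be the set of first indices of these added vectors.
2. Set $\zeta=0\in\mathbb R^B$. For each $i\notin T$ in turn:
   - (a) Let $x\in\mathbb R^B$ contain the coordinates of $a_{ii}$ along $\{a_{ll}:l\in B\}$ in the current basis.
   - (b) Find the largest $\vartheta\in[0,1]$ with $\zeta+\vartheta x\ge0$, and replace $\zeta$ by $\zeta+\vartheta x$.
   - (c) If $\vartheta<1$, remove from $B$ an index $l$ with $x_l<0$ and $\zeta_l=0$. Insert $i$, with $\zeta_i=1-\vartheta$.
3. Extend $\zeta$ by zeros. Return $S=B\cup T$, with $w_i=\zeta_i+1$ for $i\in T$ and $w_i=\zeta_i$ otherwise.

---

To run Select *with tolerance* $\eta$ means to treat two compared numbers as equal whenever they differ by at most $\eta$. Such a run may fail to find a basis, but any set it returns has at most $m$ elements. Select takes $O(m^2)$ operations per input vector. Together with (14), its cost is therefore that of $O(n)$ terms.

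**Lemma 3.4 (Selection).** *On an input $a^*$ that spans $\mathbb R^m$, the exact run of Select returns $S^*$ and $w^*\ge0$ with $|S^*|\le m$ and*

$$\sum_{i\in S^*}w_i^*a_{ii}^*=\sum_{i=1}^na_{ii}^*,\qquad
\sum_{i\in S^*}\big(w_i^*H_i^*+a_{ii}^*a_{ii}^{*T}\big)\succ0,\qquad
\sum_{i\in S^*}H_i^*\succ0, \tag{15}$$

*where $H_i^*=a_{ii}^*a_{ii}^{*T}+2\sum_{l<i}a_{il}^*a_{il}^{*T}$. If $\eta\to0$ and $\|a-a^*\|=o(\eta)$, then the run on $a$ with tolerance $\eta$ eventually returns $S^*$, and its weights tend to $w^*$.*

*Proof.* Each round of Step 2 adds $a_{ii}^*$ to $\sum_{l\in B}\zeta_la_{ll}^*$ and keeps $\zeta\ge0$. An exchange has $x_l\ne0$, so it preserves both the size and the span of the basis indexed by $B$. This proves the identity in (15) and $|S^*|\le|B|+(m-|B|)=m$. Because $w_i^*\ge1$ on $T$, both matrices in (15) dominate the sum of $aa^T$ over the vectors $a$ of the final basis of $\mathbb R^m$. They are therefore positive definite.

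The exact run is a finite sequence of arithmetic operations and comparisons. Along this sequence, every computed number is a rational function of the input that is regular at $a^*$. It therefore changes by $o(\eta)$ when $a^*$ is replaced by $a$. A difference that vanishes at $a^*$ is eventually smaller than $\eta$ in modulus. One that does not vanish keeps its sign and eventually exceeds $\eta$ in modulus. By induction, the two runs take the same branches, and the weights converge. □

### 3.4 Short Steps

When a long step fails, we follow the central path with short steps. For $Z,Z'\succ0$ and $r\in\{1,2,\infty\}$, let $\operatorname{dist}_r(Z,Z')$ be the $r$-norm of the vector of logarithms of the eigenvalues of $Z^{-1}Z'$. Fix $\delta=1/20$.

---

**Algorithm 2 ShortSteps**

Input: $(y,\tau)$ with $\lambda(y,\tau)\le\alpha$. Throughout, $Z$ denotes the current $Z(y,\tau)$.

1. Set $\bar\tau=\tau/\ell(\tau)$ and $\widetilde Z=Z$. Form $\widetilde H=H(\widetilde Z)$.
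2. While $\tau>\bar\tau$, compute
$$\theta=\alpha\Big/\Big(\sqrt n+\tau\|Z^{-1/2}R_d^0Z^{-1/2}\|_F+\|r_p^0\|_{\widetilde H^{-1}}\Big), \tag{16}$$
replace $\tau$ by $\max(\bar\tau,(1-\theta)\tau)$, and take the corrector step $y\leftarrow y-\widetilde H^{-1}G(y,\tau)$.
3. Take $\lceil\log_2\ell(\bar\tau)\rceil$ further corrector steps, and return $(y,\bar\tau)$.

**(Update rule)** After each change of $y$ or $\tau$, check whether $\operatorname{dist}_\infty(\widetilde Z,Z)>2\delta$. If so, diagonalize blockwise to write $Z^{-1}=\sum_{i=1}^n z_iz_i^T$ and $\widetilde Z^{-1}=\sum_{i=1}^n e^{\psi_i}z_iz_i^T$. Reset to zero every $\psi_i$ with $|\psi_i|>\delta$, and update $\widetilde H=H(\widetilde Z)$.

---

**Lemma 3.5 (After Short Steps).** *Started at $(y,\tau)$, ShortSteps returns a point with $\lambda\le\alpha/\ell(\bar\tau)^2$. It uses $O(\kappa\ln\ell(\tau))$ passes and factorizations of order $m$, and forms at most $n+40\sqrt n\,(\Lambda(\bar\tau)-\Lambda(\tau))$ terms.*

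*Proof.* See Appendix. □

## 4 Algorithm with Polynomial and Superlinear Convergence

A long step is accepted by a test that needs one pass and the terms of the working set.

**Condition 4.1 (Requirement on a long step).** *At $(y^+,\tau^+)$, we have $Z\succ0$, $H_S\succ0$, and $\|G\|_{H_S^{-1}}\le\alpha$.*

The right value of $q$ is not known in advance, so the algorithm tries different values in successive *cycles*. In cycle $t$ it uses $q_t=2+2e$, where $2^e$ is the largest power of $2$ dividing $t$. Every positive even integer occurs infinitely often in this sequence. Since $q_t=2+2e$ for at most $t_0/2^e$ indices $t\le t_0$, we also have $\sum_{t\le t_0}q_t^2=O(t_0)$.

---

**Algorithm 3 SDP:ReducedPivot**

1. Input: $\mathcal A,b,C$; a starting point as in Sect. 2; an integer $\nu\ge2$; a constant $\eta_0>0$.
2. For $t=1,2,\dots$, perform the following cycle.
   - (a) **(Short steps)** Apply ShortSteps to the last accepted iterate. Accept its output $(\bar y,\bar\tau)$ as the next iterate, with $X$ given by (10) for $S=\{1,\dots,n\}$.
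   - (b) **(Selection)** At $(\bar y,\bar\tau)$, run Select on the vectors (14) with tolerance $\eta_0/\ell(\bar\tau)$, obtaining $S$ and $w$. Set $q=q_t$. For $i\in S$, let $\gamma_i$ be a multiple of $1/q$ nearest to $\ln\pi_i/\ln\bar\tau$, and set $c_i=\pi_i/\bar\tau^{\gamma_i}$.
   - (c) **(Initialization)** From $\bar y$, take $1+\lceil\log_2\ell(\bar\tau)\rceil$ Newton steps on $\widehat G(\cdot,\bar\tau)=0$. Call the resulting auxiliary point $(y,\tau)$, where $\tau=\bar\tau$.
   - (d) **(Long steps)** Compute the long step $(y^+,\tau^+)$ from $(y,\tau)$. If Condition 4.1 holds, accept it as the next iterate, with $X$ given by (10), and repeat (d) from this point. Otherwise end the cycle.

The cycle also ends if the selection fails, or if (c) or (d) meets a singular $\widehat M$ or a slack that is not positive definite.

---

We denote the accepted iterates by $(X^k,y^k,Z^k)$, with parameters $\tau_k$. The terms formed to test a long step are reused for (10) and for the next matrix $\widehat M$.

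### 4.1 Polynomial Convergence

**Theorem 4.1 (Polynomial Global Convergence).** *Under Assumption 2.1, the iterates of SDP:ReducedPivot satisfy*

$$r_p^k=\tau_kr_p^0,\qquad R_d^k=\tau_kR_d^0,\qquad (X^k,Z^k)\in\mathcal N(\alpha,\tau_k),\qquad |\mu_k-\tau_k|\le\frac{\alpha\tau_k}{\sqrt n}. \tag{17}$$

*For $0<\epsilon\le1/2$, the algorithm reaches $\tau_k\le\epsilon$ with $O(\kappa\ln(1/\epsilon))$ passes and factorizations of order $m$. This is $O(\sqrt n\ln(1/\epsilon))$ for a feasible start and $O(n\ln(1/\epsilon))$ for a standard start. For these two starts, all remaining work costs as much as $O(n\ln(1/\epsilon))$ terms. The implied constants depend only on $\nu$.*

*Proof.* By Lemmas 3.2 and 3.5, every accepted iterate satisfies the first three relations in (17) and is a valid input for ShortSteps. The fourth relation follows by taking the trace of $Z^{1/2}XZ^{1/2}-\tau I$.

Suppose that $t_0$ cycles begin before the tolerance is reached. Let $\ell_t\ge2$ be the factor by which Step (a) of cycle $t$ divides $\tau$. The last cycle begins above $\epsilon$, so $\prod_t\ell_t\le\ell(\epsilon)/\epsilon$. Hence both $t_0$ and $\sum_t\ln\ell_t$ are $O(\ln(1/\epsilon))$.

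By Lemma 3.5, all calls of ShortSteps together take $O(\kappa\ln(1/\epsilon))$ passes and factorizations. They cover disjoint intervals of $\tau$, so they form at most $nt_0+40\sqrt n\,\Lambda(\epsilon/\ell(\epsilon))$ terms. For the two special starts, this is $O(n\ln(1/\epsilon))$ by Lemma 3.1.

The primal recovery in (a) and the selection in (b) cost $O(n)$ terms per cycle. Since $\ell(\bar\tau)\le2\ell_t$, Step (c) takes $O(\ln\ell_t)$ Newton steps. Each uses one pass, one factorization, and at most $n$ terms.

By Lemma 3.3, a long step costs $O(1)$ passes and factorizations and $O(q_t^2n)$ terms. Each cycle has at most one rejected long step, and $\sum_{t\le t_0}q_t^2=O(t_0)$. An accepted long step starts at $\tau\le1/2$ and at least squares $\tau$, so there are at most $1+\log_2\log_2(1/\epsilon)$ of them. Each has $q_t\le2+2\log_2t_0$. Summing these costs proves the bounds. □

### 4.2 Superlinear Convergence

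In this subsection, implied constants may depend on the problem, the starting point, and $\nu$. Lemma 4.1 constructs coordinates in which the scaled problem is analytic at $\tau=0$. Lemma 4.2 shows that long steps started near a certain limiting configuration are accepted forever. Lemma 4.3 shows that a late cycle with the right $q$ starts near that configuration. Theorem 4.2 then follows.

We use the Newton–Puiseux theorem in the following form. A bounded semialgebraic function on $(0,1]$ agrees, for small $\tau$, with a convergent power series in $\tau^{1/q}$ for some positive integer $q$. See [7, Sect. 4] and [8, Sect. 3].

Write the Cholesky factorizations on the central path as $Z_c=R_c^TR_c$ and $H_c=L_cL_c^T$. Define a matrix $N$, a linear map $\mathcal B$, and coordinates $u\in\mathbb R^m$ by

$$N=L_c^{-T},\qquad \mathcal Bu=R_c^{-T}(\mathcal A^*Nu)R_c^{-1},\qquad y=y_c+Nu. \tag{18}$$

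Then $\|\mathcal Bu\|_F=\|u\|$ and $Z(y,\tau)=R_c^T(I-\mathcal Bu)R_c$. In particular, $Z(y,\tau)\succ0$ when $\|u\|<1$.

**Lemma 4.1 (Analytic Coordinates).** *There is an even integer $q^*>0$ such that $y_c$, $N$, and $\mathcal B$, as functions of $s=\tau^{1/q^*}$, extend analytically to $s=0$. Moreover,*

$$\|N^{-1}\|=O(1/\tau),\qquad \pi_i(Z_c)=\tau^{\gamma_i^*}\chi_i(s),$$

*where $q^*\gamma_i^*$ is an integer, $\chi_i$ is analytic at $0$, and $\chi_i(0)>0$. If a strictly complementary solution exists, one may take $q^*=2$.*

*Proof.* The central path and the Cholesky factors are defined by polynomial equations and inequalities, so all functions in the statement are semialgebraic. By Lemma 3.1, $y_c$, $Z_c$, and the pivots are bounded. By (6) and the independence of the $A_i$, the matrix $H_c$ is bounded below by a fixed positive definite matrix, so $N$ is bounded. The map $\mathcal B$ is an isometry. The Newton–Puiseux theorem applies to all their entries, and we take an even common denominator $q^*$. The pivots are positive, so their series have positive leading coefficients. Finally, $Z_c^{-1}=X_c/\tau=O(1/\tau)$ gives $\|N^{-1}\|=\|H_c\|^{1/2}=O(1/\tau)$.

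If a strictly complementary solution exists, the infeasible central path extends analytically in $\tau$ to $\tau=0$, by Preiß and Stoer [18]. The square-root-free Cholesky factors of $Z_c$ and $H_c$ are then meromorphic in $\tau$. Taking square roots of their positive diagonals shows that $R_c$ and $L_c$ are meromorphic in $\sqrt\tau$. Hence $N$ and $\mathcal B$ are meromorphic in $\sqrt\tau$. Being bounded, they are analytic. □

From now on we regard $y_c$, $N$, and $\mathcal B$ as functions of $s$. The functions

$$\varphi_i(u,s)=-\ln\pi_i(I-\mathcal B(s)u)$$

are analytic near $(0,0)$. With $\nabla$ denoting differentiation in $u$, (8) and the equation $G(y_c,\tau)=0$ give

$$\pi_i=\tau^{\gamma_i^*}\chi_i(s)e^{-\varphi_i},\qquad N^Tg_i=\nabla\varphi_i,\qquad N^TH_iN=\nabla^2\varphi_i,\qquad \frac{N^Tb(\tau)}{\tau}=\sum_{i=1}^n\nabla\varphi_i(0,s). \tag{19}$$

Define the limiting vectors by $a_{il}^{*T}u=(\mathcal B(0)u)_{il}$. They span $\mathbb R^m$ because $\mathcal B(0)$ is an isometry. Let $S^*$, $w^*$, and $H_i^*$ be as in Lemma 3.4 for this input. The expansion that led to (9) gives $\nabla\varphi_i(0,0)=a_{ii}^*$ and $\nabla^2\varphi_i(0,0)=H_i^*$.

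Suppose that (11) uses $S=S^*$ and $\gamma_i=\gamma_i^*$. For $r\in\mathbb R^m$, collect the remaining parameters in $\xi=(w,c,r)$. By (19), $N^T(\widehat G-r)$ equals

$$\Phi(u,s,\xi)=\sum_{i\in S^*}\Big(w_i-1+\frac{c_ie^{\varphi_i(u,s)}}{\chi_i(s)}\Big)\nabla\varphi_i(u,s)-\sum_{i=1}^n\nabla\varphi_i(0,s)-N(s)^Tr. \tag{20}$$

Put $\xi^*=(w^*,(\chi_i(0))_{i\in S^*},0)$. The map $\Phi$ is jointly analytic near $(0,0,\xi^*)$, and (15) gives

$$\Phi(0,0,\xi^*)=0,\qquad \partial_u\Phi(0,0,\xi^*)=\sum_{i\in S^*}\big(w_i^*H_i^*+a_{ii}^*a_{ii}^{*T}\big)\succ0. \tag{21}$$

Thus the reduced equations are nonsingular in these coordinates, even when the SDP is degenerate.

**Lemma 4.2 (Persistence of Long Steps).** *There is $\varepsilon_0>0$ with the following property. Let $q=q^*$, $S=S^*$, and $\gamma_i=\gamma_i^*$. Let $(y,\tau)$ have coordinates $(u,s)$, and put $\xi=(w,c,\widehat G(y,\tau))$. If $\|u\|$, $s$, and $\|\xi-\xi^*\|$ are at most $\varepsilon_0$, then all successive long steps from $(y,\tau)$ are defined and satisfy Condition 4.1.*

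*Proof.* Apply the analytic implicit function theorem to (21). We obtain $\varepsilon_1,\varepsilon_2\in(0,1)$ and a function $\hat u(s,\xi)$, analytic on a neighborhood of

$$\Omega=\{(s,\xi):|s|\le\varepsilon_2,\ \|\xi-\xi^*\|\le\varepsilon_2\},$$

with $\hat u(0,\xi^*)=0$ and $\|\hat u\|\le\varepsilon_1/2$ on $\Omega$. We choose these constants so that, for $(s,\xi)\in\Omega$ and $\|u\|\le\varepsilon_1$:

1. $\partial_u\Phi$ is nonsingular, and $\Phi=0$ if and only if $u=\hat u(s,\xi)$.
2. If $s>0$, the point with coordinates $(u,s)$ satisfies Condition 4.1.

To see that the second property can be arranged, note that $\|G\|_{H_S^{-1}}$ is unchanged when $G$ and $H_S$ are replaced by

$$N^TG=\sum_{i=1}^n\big(\nabla\varphi_i(u,s)-\nabla\varphi_i(0,s)\big),\qquad N^TH_SN=\sum_{i\in S^*}\nabla^2\varphi_i(u,s).$$

At $(0,0)$, the first expression vanishes and the second is positive definite by (15).

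Consider a point with $\|u\|\le\varepsilon_1$, $0<s\le\varepsilon_0$, and $(s,\xi)\in\Omega$, where $r=\widehat G(y,\tau)$. This choice of $r$ makes $\Phi(u,s,\xi)=0$. By the first property, $u=\hat u(s,\xi)$, the matrix $\widehat M$ is nonsingular, and the curve (13) is

$$Y(\sigma)=y_c(\sigma)+N(\sigma)\hat u(\sigma,\xi).$$

Its derivative of order $d+1$ is bounded uniformly on $\Omega$. Taylor's theorem on $[s^\nu,s]$ gives

$$\|y^+-Y(s^\nu)\|=O(s^{d+1}).$$

At the new parameter, $\|N(s^\nu)^{-1}\|=O(s^{-\nu q})$. Since $d=2\nu q$, the coordinates $u^+$ of $y^+$ satisfy

$$\|u^+-\hat u(s^\nu,\xi)\|=O(s^{\nu q+1}).$$

For small $\varepsilon_0$, this implies $\|u^+\|\le\varepsilon_1$, so the step is accepted. The map $\Phi$ is uniformly Lipschitz in $u$ on this region and vanishes at $\hat u$. Hence $r^+=\widehat G(y^+,\tau^+)$ satisfies

$$\|r^+-r\|=\|N(s^\nu)^{-T}\Phi(u^+,s^\nu,\xi)\|\le Ks,$$

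with $K$ independent of the point and of $\varepsilon_0$.

The parameters $w$ and $c$ do not change during long steps. If $\varepsilon_0\le1/2$, the successive values of $s$ sum to at most $2\varepsilon_0$. The total change of $\xi$ is therefore at most $2K\varepsilon_0$. Requiring also $(1+2K)\varepsilon_0\le\varepsilon_2$ keeps $(s,\xi)$ in $\Omega$, and induction completes the proof. □

**Lemma 4.3 (Late Cycles).** *There is $\tau^*>0$ such that every cycle with $\bar\tau\le\tau^*$ selects $S^*$. If such a cycle also has $q=q^*$, it never ends.*

*Proof.* It suffices to consider any sequence of points $(\bar y,\bar\tau)$ with $\bar\tau\to0$ and $\lambda\le\alpha/\ell^2$, where $\ell=\ell(\bar\tau)$, and to prove the claims for all late members. Let $(\bar u,s)$ be their coordinates. By Lemma A.1, $\|\bar u\|=\|\bar y-y_c\|_{H_c}=O(\ell^{-2})$. Also $s=\bar\tau^{1/q^*}=o(1/\ell)$.

We first examine the selection. Take the Cholesky factorizations

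$$I-\mathcal B(s)u=R_1^TR_1,\qquad \sum_{i=1}^n\nabla^2\varphi_i(u,s)=L_1L_1^T.$$

Both matrices equal $I$ at $u=0$, so $R_1$ and $L_1$ are analytic near $(0,0)$. By uniqueness of the Cholesky factorization, $R=R_1R_c$ and $L=L_cL_1$. The vectors (14) therefore satisfy

$$a_{il}^Th=\big(R_1^{-T}\,[\mathcal B(s)L_1^{-T}h]\,R_1^{-1}\big)_{il}\qquad\text{for all }h\in\mathbb R^m.$$

They are analytic in $(u,s)$ and equal $a_{il}^*$ at $(0,0)$. The input to Select thus differs from $a^*$ by $O(\|\bar u\|+s)=o(1/\ell)$. By Lemma 3.4, eventually $S=S^*$, and $w\to w^*$.

Now let $q=q^*$. By (19), $\ln\pi_i/\ln\bar\tau\to\gamma_i^*$, which is a multiple of $1/q^*$. The rounding in Step (b) eventually gives $\gamma_i=\gamma_i^*$. Then $c_i=\chi_i(s)e^{-\varphi_i(\bar u,s)}\to\chi_i(0)$.

Newton's method is affine invariant. Step (c) is therefore Newton's method for $\Phi(\cdot,s,(w,c,0))=0$, started at $\bar u$. Both $\bar u$ and the root $\hat u(s,(w,c,0))$ tend to zero. By (21), the errors in a fixed neighborhood satisfy $e_{l+1}\le K_1e_l^2$, with a fixed constant $K_1$. Eventually the iteration stays in that neighborhood and $K_1e_0\le1/2$. After $1+\lceil\log_2\ell\rceil$ steps, the error is at most $2^{-2\ell}/K_1\le\bar\tau^2/K_1$.

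At the resulting point, $u\to0$ and $\widehat G=N^{-T}\Phi=O(\bar\tau)$. Hence $(u,s,\xi)\to(0,0,\xi^*)$, and Lemma 4.2 applies. □

**Theorem 4.2 (Superlinear Convergence with at Most $m$ Terms).** *Under Assumption 2.1, run SDP:ReducedPivot from any starting point allowed in Sect. 2, with any integer $\nu\ge2$. There are an index $k_0$, a set $S$ with $|S|\le m$, and a degree $d$ such that every iteration $k\ge k_0$ is a single long step with this set and degree. Consequently,*

$$\tau_{k+1}=\tau_k^\nu\qquad(k\ge k_0),$$

*and the gap $\mu_k$ and the nonzero residuals converge to zero with Q-order $\nu$. Each of these iterations forms only the terms $H_i$, $i\in S$, and takes no corrector step. Its cost is one pass plus $O(d^2(m^2\bar n^2+m^3\bar n))$ operations, with an absolute implied constant.*

*If a strictly complementary solution exists, the same conclusions hold with $q_t=2$ for all $t$, so that $d=4\nu$.*

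*Proof.* Suppose that there are infinitely many cycles. Each one at least halves $\tau$, so $\bar\tau\to0$. Infinitely many have $q_t=q^*$. By Lemma 4.3, one of them never ends, a contradiction.

Thus there is a last cycle. Its Steps (a)–(c) are finite, and it then takes long steps forever with fixed $S$ and $q$. Every set returned by Select has at most $m$ elements. The rates follow from $\tau^+=\tau^\nu$ and (17). The cost follows from Lemma 3.3, since an iteration forms at most $m$ terms and factors two matrices of order $m$.

Under strict complementarity, Lemma 4.1 allows $q^*=2$, so the same argument applies to the constant sequence $q_t=2$. □

## 5 Size of the Working Set

If all blocks are scalar, each term has rank at most one. Every linear combination of fewer than $m$ terms is then singular. The bound in Theorem 4.2 is therefore the best possible bound in terms of $m$ alone, for methods that assemble a nonsingular $m\times m$ matrix from the terms of their working set.

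No such bound holds for the reduced HKM direction of [10, 11], whatever rule chooses its blocks. At a feasible iterate, that predictor preserves feasibility and sets $\Delta X_j=-X_j$ on each omitted block $j$; see [11, (12) and Lemma 3.1].

**Proposition 5.1 (Blocks Required by the Reduced HKM Direction).** *Assume the Slater condition and fix $\beta\in(0,1)$. Let $j$ be a block with $X_j^*\ne0$ for some primal solution $X^*$. There is $c>0$ with the following property. Suppose that a reduced HKM predictor omits block $j$ and moves a feasible iterate in $\mathcal N(\beta,\tau)$, $\tau\le1$, with step length $\bar\theta<1$, to a point in $\mathcal N(\beta,(1-\bar\theta)\tau)$. Then $1-\bar\theta\ge c$.*

*Proof.* Let $(\bar X,\bar Z)$ be the new point and $\bar\tau=(1-\bar\theta)\tau$. Feasibility and the optimality of $X^*$ give

$$X_j^*\bullet\bar Z_j\le X^*\bullet\bar Z\le\bar X\bullet\bar Z\le2n\bar\tau.$$

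The neighborhood condition gives $\bar Z_j\succeq(1-\beta)\bar\tau\bar X_j^{-1}$. Hence

$$(1-\beta)\operatorname{tr}X_j^*\le2n\|\bar X_j\|=2n(1-\bar\theta)\|X_j\|.$$

For a fixed strictly feasible pair $(X',Z')$, orthogonality gives $X\bullet Z'\le X\bullet Z+X'\bullet Z'\le2n+X'\bullet Z'$. Thus $\|X_j\|$ is uniformly bounded, and the claim follows. □

For example, take $m=1$, $A_1=I$, and $b=1$, and let all blocks of $C$ have the same smallest eigenvalue. The Slater condition holds. The normalized projector onto the lowest eigenspace is a strictly complementary primal solution with no zero block. An infinite, superlinearly convergent feasible run of the algorithm in [11] must eventually retain all $n$ terms in every predictor step. Theorem 4.2 retains one.

The selection rule can also do better than $m$, which is relevant when $m\ge n$.

**Proposition 5.2 (Smaller Working Sets).** *Let $f$ be the dimension of the dual optimal set, and let $Z^*$ be a dual optimal slack. Suppose that the indices are ordered so that, in each block, the leading principal submatrix of $Z_j^*$ of order $\operatorname{rank}Z_j^*$ is nonsingular. Then every working set selected at sufficiently small $\bar\tau$ has at most $n-\operatorname{rank}Z^*+f$ elements.*

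*Proof.* By Lemma 4.3, it suffices to bound $|S^*|$. Call an index *leading* if it is among the first $\operatorname{rank}Z_j^*$ indices of its block $j$. For $\tau\le1/2$, inequality (22) in the Appendix gives $Z_c^{-1}\bullet Z^*\le2\Gamma$, and hence $Z^*\preceq2\Gamma Z_c$. The corresponding leading submatrices of $Z_c$ have bounded inverses, so $v_i$ is bounded on the central path for every leading $i$. For such $i$, the vectors $a_{il}^*=\lim N^T\mathcal A(v_iv_l^T)$ lie in the range of $N(0)^T$.

The point $y_c(0)$ is dual optimal because $X_c$ is bounded and $X_c\bullet Z_c\to0$. By (18), $y_c(0)+N(0)u$ is dual feasible for $\|u\|<1$. By (19), $N(0)^Tb=0$, so these points are also optimal. Thus $\operatorname{rank}N(0)\le f$.

Every $i\in S^*$ is the first index of a vector in the final basis found by Select. At most $f$ of these indices can therefore be leading. □

This proposition concerns late selections. The algorithm may settle earlier on another set of at most $m$ pivots.

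## 6 Conclusions

For every SDP with independent constraint matrices and a primal-dual solution with zero gap, at most $m$ terms of the Schur complement eventually suffice for convergence of any prescribed order. The iterates stay in a narrow neighborhood of the central path of the full problem. The algorithm is polynomial from a centered feasible start or a sufficiently large standard start. Reweighting the retained pivots and controlling their rates of decay avoids the obstruction in Proposition 5.1.

The constants were chosen for the proofs, and we report no numerical experiments. Useful bounds on the index $k_0$, and on the degree $d$ when strict complementarity fails, are left open. So is the behavior of the selection rule in floating point arithmetic.

## A Appendix: Proofs

We use the following facts from [19]. Each $\operatorname{dist}_r$ is a metric, and $\operatorname{dist}_2$ is the Riemannian distance for the line element $\|Z^{-1/2}\,dZ\,Z^{-1/2}\|_F$. From the definition, $\operatorname{dist}_\infty\le\operatorname{dist}_2$ and $\operatorname{dist}_1\le\sqrt n\operatorname{dist}_2$.

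**Lemma A.1.** *If $\lambda=\lambda(y,\tau)\le1/100$, then $\operatorname{dist}_2(Z,Z_c)\le\delta/4$ and $\|y-y_c\|_{H_c}\le2\lambda$.*

*Proof.* For a standard self-concordant function with Newton decrement $\lambda<1$, the distance to the minimizer in the local norm is at most $\lambda/(1-\lambda)$ [20, Theorem 4.1.13]. Hence

$$\|Z^{-1/2}Z_cZ^{-1/2}-I\|_F=\|y-y_c\|_H\le\frac{\lambda}{1-\lambda}\le\frac1{99}.$$

The inequality $|\ln(1+x)|\le|x|/(1-|x|)$ gives $\operatorname{dist}_2(Z,Z_c)\le1/98<\delta/4$. The second claim follows from (6). □

*Proof of Lemma 3.1.* Put $X_\tau=\tau X^0+(1-\tau)X^*$ and $Z_\tau=\tau Z^0+(1-\tau)Z^*$. Then $X_c-X_\tau$ lies in the kernel of $\mathcal A$, and $Z_c-Z_\tau$ lies in the range of $\mathcal A^*$. Their orthogonality gives

$$X_c\bullet Z_\tau+Z_c\bullet X_\tau=n\tau+X_\tau\bullet Z_\tau\le\Gamma\tau, \tag{22}$$

where $\Gamma=n+X^0\bullet Z^0+X^0\bullet Z^*+X^*\bullet Z^0$. Thus $X_c\bullet Z^0+Z_c\bullet X^0\le\Gamma$. This bounds $X_c$ and $Z_c$, and the independence of the $A_i$ then bounds $y_c$.

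Since $r_p^0=\mathcal A(X^*-X^0)$, the relation $X_c=\tau Z_c^{-1}$ and (5) give

$$\tau\|Z_c^{-1/2}R_d^0Z_c^{-1/2}\|_F\le\|R_d^0\|\operatorname{tr}X_c,\qquad \|r_p^0\|_{H_c^{-1}}\le\|X^*-X^0\|\operatorname{tr}Z_c.$$

Hence $\kappa<\infty$. A feasible start has $\kappa=\sqrt n$ by definition. A standard start has $\Gamma\le4n$, $\|R_d^0\|\le2$, and $\|X^*-X^0\|\le1$, so $\kappa\le9n$.

For the length, let primes denote derivatives in $\tau$ and set $P=\tau Z_c^{-1/2}Z_c'Z_c^{-1/2}$. Differentiating $X_c=\tau Z_c^{-1}$ gives $Z_c^{1/2}X_c'Z_c^{1/2}=I-P$. Therefore

$$\tau X_c'\bullet Z_c'=\operatorname{tr}P-\|P\|_F^2\le\tfrac12\big(n-\|P\|_F^2\big).$$

For a feasible start, $X_c'\bullet Z_c'=0$. For a standard start, put $\Delta_X=I-X^*$ and $\Delta_Z=I-Z^*$. Differentiating the kernel and range relations above gives $(X_c'-\Delta_X)\bullet(Z_c'-\Delta_Z)=0$. Thus $X_c'\bullet Z_c'$ is the derivative of

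$$X_c\bullet\Delta_Z+Z_c\bullet\Delta_X-\tau\,\Delta_X\bullet\Delta_Z.$$

This function lies in $[-n,4n]$ because $0\preceq\Delta_X,\Delta_Z\preceq I$. In both cases,

$$\int_\epsilon^1\|P\|_F^2\,\frac{d\tau}{\tau}\le n\ln(1/\epsilon)+10n.$$

The Cauchy–Schwarz inequality now bounds $\Lambda(\epsilon)=\int_\epsilon^1\|P\|_F\,d\tau/\tau$ as claimed. □

*Proof of Lemma 3.3.* Write $Y(\sigma)=\sum_lY_l(\sigma-s)^l$. For $l\ge1$, the coefficient of order $l$ on the left of (13) is $\widehat MY_l$ plus the value it would have if $Y_l=0$. Once that value is known, one solve with $\widehat M$ gives $Y_l$.

For $i\in S$ in block $j$, let $Z_{[i]}$ be the leading principal submatrix of that block ending at index $i$. Let $x_i$ be the last column of $Z_{[i]}^{-1}$, padded with zeros when needed. Then

$$\pi_i=1/(x_i)_i,\qquad g_i=\pi_i\,\mathcal A(x_ix_i^T).$$

The product $Z_{[i]}x_i$ is constant along the curve. Given the lower coefficients, the $l$th coefficient of $x_i$ therefore follows from one convolution and two triangular solves with the existing Cholesky factor. The coefficients of $\pi_i$, $\omega_i$, and the summand in (11) follow by further convolutions and one application of $\mathcal A$ on block $j$.

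This costs $O((m+l)n_j^2)$ for each index. It is done twice for each $l$, before and after $Y_l$ is found. The total is $O(d(m+d)n_j^2)$ per index, plus $O(dm^2)$ for the solves. □

*Proof of Lemma 3.5.* Whenever $\widetilde H$ is used, $\operatorname{dist}_\infty(\widetilde Z,Z)\le2\delta$. By (6),

$$e^{-0.2}H\preceq\widetilde H\preceq e^{0.2}H. \tag{23}$$

*Reduction of $\tau$.* Let $\lambda\le\alpha$ and $\tau'=(1-\theta)\tau$, with $\theta$ at most the value in (16). Put $E=\theta\tau Z^{-1/2}R_d^0Z^{-1/2}$. Then $\|E\|_F\le\alpha$, so $Z(y,\tau')=Z^{1/2}(I+E)Z^{1/2}\succ0$. From (4),

$$(1-\theta)G(y,\tau')=G(y,\tau)-\theta r_p^0-\mathcal A\big(Z^{-1/2}(I+E)^{-1}(E+\theta I)Z^{-1/2}\big).$$

By (5), (16), and (23), the right side has $H^{-1}$-norm at most

$$\alpha+1.11\,\theta\|r_p^0\|_{\widetilde H^{-1}}+\frac{\|E\|_F+\theta\sqrt n}{1-\alpha}\le2.11\,\alpha.$$

Using (6) and $\theta\le\alpha$, we obtain $\lambda(y,\tau')\le2.11\,\alpha(1+\alpha)/(1-\alpha)<1/100$.

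*Corrector.* Let $\lambda\le1/100$, $h=-\widetilde H^{-1}G$, and $D=Z^{-1/2}(\mathcal A^*h)Z^{-1/2}$. By (23), $\|D\|_F\le1.23\lambda$ and $\|G+Hh\|_{H^{-1}}\le0.23\lambda$. The new slack $Z^{1/2}(I-D)Z^{1/2}$ is positive definite, and

$$G(y+h,\tau)=G+Hh+\mathcal A\big(Z^{-1/2}D^2(I-D)^{-1}Z^{-1/2}\big).$$

By (5) and (6),

$$\lambda(y+h,\tau)\le(1+\|D\|)\Big(0.23\lambda+\frac{\|D\|_F^2}{1-\|D\|}\Big)\le\frac\lambda4.$$

Each round of Step 2 thus restores $\lambda\le\alpha$, and Step 3 gives $\lambda\le\alpha/\ell(\bar\tau)^2$.

*Number of steps.* Every point visited has $\lambda\le1/100$. By Lemma A.1, when (16) is evaluated, both $Z$ and $\widetilde Z$ are within $9\delta/4$ of $Z_c$ in $\operatorname{dist}_\infty$. By (6), the denominator in (16) is at most $2\kappa$. Step 2 therefore has $O(\kappa\ln\ell(\tau))$ rounds, where $\tau$ is the input parameter. Step 3 is within the same bound because $\ell(\bar\tau)\le2\ell(\tau)$.

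*Number of terms.* The initial $\widetilde H$ takes $n$ terms. Resetting one $\psi_i$ changes $W=\widetilde Z^{-1}$ to $W+c\,z_iz_i^T$ for a scalar $c$. It changes $h^T\widetilde Hh$ by

$$z_i^T(\mathcal A^*h)\big(2cW+c^2z_iz_i^T\big)(\mathcal A^*h)z_i.$$

Only the block of $z_i$ is involved, so this is one term.

Let $Z'$ and $Z''$ be the slacks at two consecutive updates, counting the initialization as an update. Just after the first, $\operatorname{dist}_\infty(\widetilde Z,Z')\le\delta$. Just before the second, $\operatorname{dist}_\infty(\widetilde Z,Z'')>2\delta$. Let $\Lambda'$ be the length of the central path between their parameters. By Lemma A.1,

$$\delta<\operatorname{dist}_2(Z',Z'')\le\Lambda'+\delta/2.$$

Hence $\operatorname{dist}_2(Z',Z'')\le2\Lambda'$ and $\operatorname{dist}_1(Z',Z'')\le2\sqrt n\,\Lambda'$.

The nonnegative quantity $\operatorname{dist}_1(\widetilde Z,Z)$ starts at zero. It grows by at most $2\sqrt n\,\Lambda'$ between consecutive updates, and each reset lowers it by more than $\delta$. The number of resets is therefore at most $(2/\delta)\sqrt n\,(\Lambda(\bar\tau)-\Lambda(\tau))$, and $2/\delta=40$. □
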